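# The Price of Prefix Fairness in Ex-Post Group-Fair Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorantla, Deshpande and Louis characterized a distribution over ex-post group-fair rankings by three axioms, and left its extension to prefix constraints open. Their Ranking Fairness axiom requires two consecutive ranks to go to two groups in either order with equal probability. It cannot hold exactly under non-trivial prefix constraints. We study how much it must be violated, in total variation distance summed over the ranks.

For two groups we solve the problem exactly: on every instance, conditioning a uniform shuffle on the constraints minimizes the violation. For three groups the same rule can be worse than optimal by a factor $\Omega(k/\log^2k)$, where $k$ is the length of the ranking. For any number of groups, with proportions $p_j$ enforced on every prefix up to an additive slack $d$, the least possible violation is
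$$\Theta\Big(\frac{k}{d^3}\sum_j p_j^2(1-p_j)^2\Big).$$
This holds from constant $d$ up to the scale at which an unconstrained shuffle fluctuates. A polynomial-time sampler attains the bound.

## 1 Introduction

A recruiter who receives a ranking of $k$ candidates may stop reading anywhere. For this reason, fair ranking algorithms often bound the representation of each group in every prefix [Celis et al., 2018; Zehlike et al., 2017]. Such bounds alone do not stop one group from being placed just ahead of another in every ranking shown. That concern calls for randomization.

Gorantla, Deshpande and Louis [2022], henceforth GDL, give three axioms for a random ranking. They show that exactly one distribution $\mathcal D$ satisfies them: choose the number of ranks for each group uniformly among the feasible choices, and shuffle uniformly. This is fair ex post in the top $k$, but shorter prefixes are fair only in expectation. For prefix constraints GDL offer a heuristic, and they ask about the distribution given by natural extensions of their axioms.

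Their uniqueness theorem is itself an obstacle to any extension. If the constraints allow some orderings of a representation and forbid others, the Ranking Fairness axiom must fail. We ask by how much. Let $V$ be the total variation error in that axiom, summed over all pairs of consecutive ranks. We prove the following.

- **Two groups.** For arbitrary prefix constraints, the uniform distribution on the feasible orderings of a representation minimizes $V$ exactly (Theorem 3.3).
- **Three groups.** That distribution can have $V\ge1/2$ when $V=O(\log^2k/k)$ is achievable (Theorem 3.4).
- **Any number of groups.** Proportional representation with slack $d$ forces a violation of order $k\sum_jp_j^2(1-p_j)^2/d^3$ (Theorem 3.5), and a sampler matches this up to an absolute constant (Theorem 4.1). The sampler keeps GDL's other two axioms and their per-rank guarantee. It also makes their in-expectation guarantee for windows of consecutive ranks hold ex post, up to $d$.

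Section 2 discusses earlier work. Section 3 defines $V$ and proves the lower bounds, and Section 4 gives the sampler. Section 5 computes the optimal constant for two equal groups and shows that GDL's heuristic loses a factor of order at least $d^2$. Section 6 lists what remains open.

## 2 Related Work

Later work on ex-post fair ranking combines group constraints with individual fairness [Gorantla, Mehrotra et al., 2023] or with Plackett–Luce models [Gorantla, Bhansali et al., 2023]. Random sequences with exact marginals and nearly proportional prefixes are known in apportionment [Gölz et al., 2022] and in clinical trials [Kuznetsova and Tymofyeyev, 2011]. These works do not address Ranking Fairness, which conditions on the preceding ranks.

Prefix-fair rankings can be written as bounded integer flows. Chen and Liu [2026] give an approximation scheme for counting such flows. Liu and Meng [2026] show that exact counting is hard already for permutations with interval restrictions. These results concern computing with the uniform distribution, whereas we ask which distribution to use.

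For two equal groups, the uniform distribution on balanced sequences is the *maximal procedure* of Berger et al. [2003]. GDL's heuristic, applied at every prefix, is the *big stick design* of Soares and Wu [1983]. The closest optimality result we know is due to Kuznetsova [2019]: within arbitrary two-arm boundaries, the big stick design minimizes selection bias. That is a different criterion, and it selects a different distribution.

A two-step symmetry like Ranking Fairness appears in the characterization of exchangeability by Fortini et al. [2000]. For two groups it says that the predictive probabilities form a martingale [Berti et al., 2004]. Battiston and Cappello [2025] study sequences whose deviations from the martingale property are summable. Our Theorem 3.3 is a stochastic counterpart of the classical fact that a taut string between two obstacles has the least total bending. Lifshits and Setterqvist [2015] study an adaptive taut string problem with a quadratic cost. We know of no earlier bounds on the violation of Ranking Fairness that prefix constraints force.

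## 3 Ranking Fairness under Prefix Constraints

There are $\ell$ disjoint groups, each with a given order on its items. A *group assignment* is a word $y\in[\ell]^k$, where $y_i$ is the group that receives rank $i$. Let $N_j(y,i)$ be the number of the top $i$ ranks assigned to group $j$. The *representation* of $y$ is $x=(N_j(y,k))_{j\in[\ell]}$. We write $Y$ and $X$ for a random assignment and its representation.

*Prefix constraints* are bounds $L_{ij}\le N_j(y,i)\le U_{ij}$ for $i\in[k]$ and $j\in[\ell]$, some of which may be vacuous. Let $\Omega_x$ be the set of assignments with representation $x$ that satisfy them. We call $x$ *feasible* if $\Omega_x\neq\emptyset$, and then write $\nu_x$ for the uniform distribution on $\Omega_x$.

### 3.1 Measuring the Violation

Let $\mathcal F_i$ be generated by $X,Y_1,\dots,Y_i$. GDL's axioms are as follows.

1. **In-group consistency.** The items of each group appear in their given order, so that $Y$ determines the ranking.
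2. **Representation Fairness.** $X$ is uniform on the feasible representations.
3. **Ranking Fairness.** For $0\le i\le k-2$ and all groups $j,j'$, the following quantity is zero:
$$e_i(j,j')=\Pr[Y_{i+1}=j,Y_{i+2}=j'\mid\mathcal F_i]-\Pr[Y_{i+1}=j',Y_{i+2}=j\mid\mathcal F_i].$$

**Definition 3.1 (Violation).** For a distribution $\mu$ over assignments, let
$$\varepsilon_i(\mu)=\mathbb E\sum_{j<j'}|e_i(j,j')|,\qquad V(\mu)=\sum_{i=0}^{k-2}\varepsilon_i(\mu).$$

Equivalently, $\varepsilon_i$ is the total variation distance between $(X,Y_1,\dots,Y_{i+2})$ and the same vector with its last two entries exchanged. It is the best advantage with which an auditor who sees this vector can detect the exchange. Ranking Fairness holds exactly when $V=0$. Since we condition on $X$,
$$V(\mu)=\sum_x\Pr[X=x]\;V(\mu\mid X=x).\tag{1}$$

Write $y^{(i)}$ for $y$ with ranks $i+1$ and $i+2$ exchanged. Write $\mu(w)$ for the probability that $Y$ begins with the word $w$.

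**Lemma 3.2.**

(a) $\varepsilon_i(\mu)\le d_{TV}(Y,Y^{(i)})$. If $\mu$ is uniform on a set $A$, the right side equals $\Pr[Y^{(i)}\notin A]$.

(b) Let $w$ have length $i$. If $wj$ and $wj'$ both meet the bounds for prefix $i+1$, then $\nu_x(wjj')=\nu_x(wj'j)$.

(c) $\varepsilon_i(\nu_x)=\Pr_{\nu_x}[Y^{(i)}\notin\Omega_x]$.

*Proof.* Part (a) holds because applying a function cannot increase total variation distance.

The words $y$ and $y^{(i)}$ have the same counts in every prefix except prefix $i+1$. In the situation of (b), the exchange is therefore a bijection between the members of $\Omega_x$ that begin with $wjj'$ and those that begin with $wj'j$.

In every other situation one of these two families is empty. Then $|\nu_x(wjj')-\nu_x(wj'j)|$ is the probability of their union, and the exchange takes each of its members out of $\Omega_x$. Summing over $w$ and $j<j'$ gives (c). ∎

### 3.2 The Exact Optimum for Two Groups

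**Theorem 3.3.** *Let $\ell=2$. For any prefix constraints, any feasible $x$ and any distribution $\mu$ on $\Omega_x$,*
$$V(\mu)\ge V(\nu_x).$$

*Proof.* We couple $Y\sim\mu$ and $Y^*\sim\nu_x$ rank by rank. Let
$$q_i=\Pr[Y_{i+1}=1\mid Y_1,\dots,Y_i],\qquad q_i^*=\Pr[Y^*_{i+1}=1\mid Y^*_1,\dots,Y^*_i].$$
Take independent uniform variables $\omega_1,\dots,\omega_k\in(0,1)$. Set $Y_{i+1}=1$ if and only if $\omega_{i+1}<q_i$, and $Y^*_{i+1}=1$ if and only if $\omega_{i+1}<q_i^*$. Let $\mathbb E_i$ denote expectation given $\omega_1,\dots,\omega_i$.

For $0\le i\le k-2$, put $a_i=\mathbb E_iq_{i+1}-q_i$ and $a_i^*=\mathbb E_iq^*_{i+1}-q^*_i$. With $w=Y_1\cdots Y_i$ we have $a_i=(\mu(w21)-\mu(w12))/\mu(w)$, and similarly for $a_i^*$. Hence
$$\varepsilon_i(\mu)=\mathbb E|a_i|,\qquad\varepsilon_i(\nu_x)=\mathbb E|a_i^*|.$$

Let $\Delta_i=N_1(Y,i)-N_1(Y^*,i)$. We track the rate at which the two counts separate,
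$$\psi_i=\mathbb E_i|\Delta_{i+1}|-|\Delta_i|.$$
It equals $\operatorname{sign}(\Delta_i)(q_i-q_i^*)$ if $\Delta_i\ne0$, and $|q_i-q_i^*|$ if $\Delta_i=0$. In both cases,
$$\psi_i=\max\{s(q_i-q_i^*)\;:\;s\in\{-1,1\},\ s\Delta_i\ge0\}.\tag{2}$$
Call $s$ *good at $i$* if it is a maximizer in (2).

**If $s$ is good at $i$, then $s\Delta_{i+1}\ge0$.** When $\Delta_i\neq0$, this holds because $\Delta$ is an integer that changes by at most one. When $\Delta_i=0$, we have $s(q_i-q_i^*)\ge0$, and the coupling gives the claim.

**If $a_i^*\neq0$, then $-\operatorname{sign}(a_i^*)$ is good at $i$.** Suppose $a_i^*>0$, and let $w=Y_1^*\cdots Y_i^*$. Then $\nu_x(w21)>\nu_x(w12)$. By Lemma 3.2(b), $w2$ meets the bounds for prefix $i+1$ and $w1$ does not.

The values of $N_1(\cdot,i+1)$ allowed by these bounds form an interval. Its largest element must therefore be $N_1(Y^*,i)$. Thus $q_i^*=0$. Since $Y$ obeys the same bounds, $N_1(Y,i+1)\le N_1(Y^*,i)$ with conditional probability one. So either $\Delta_i<0$, or $\Delta_i=0$ and $q_i=0$. In both cases $-1$ is good. The case $a_i^*<0$ follows by interchanging the groups.

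**Summing over the ranks.** Choose a good sign $s_i$ as a function of $\omega_1,\dots,\omega_i$, taking $s_i=-\operatorname{sign}(a_i^*)$ whenever $a_i^*\ne0$. The first claim and (2) give $\psi_{i+1}\ge s_i(q_{i+1}-q^*_{i+1})$. Therefore
$$\mathbb E_i\psi_{i+1}-\psi_i\ \ge\ s_i(a_i-a_i^*)\ \ge\ |a_i^*|-|a_i|.$$
Taking expectations and summing,
$$V(\nu_x)-V(\mu)\le\mathbb E\psi_{k-1}-\psi_0.$$
Now $\psi_0\ge0$ because $\Delta_0=0$, and $\psi_{k-1}\le0$ because $\Delta_k=0$. ∎

By (1), drawing a uniform feasible $x$ and then $y\sim\nu_x$ minimizes $V$ among all prefix-fair distributions that satisfy the first two axioms. This distribution is $\mathcal D$ when only the top $k$ is constrained. It can be sampled with $O(k^2)$ arithmetic operations by counting paths through the states $(i,N_1)$. So for two groups GDL's distribution has an extension that is both optimal and efficient.

### 3.3 Uniform Sampling Is Far from Optimal for Three Groups

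**Theorem 3.4.** *For infinitely many $k$ there are prefix constraints on three groups, with a single feasible $x$, and a distribution $\mu$ on $\Omega_x$ such that*
$$V(\nu_x)\ge\frac12\qquad\text{and}\qquad V(\mu)\le\frac{4\log_2^2k}{k}.$$

*Proof.* Let $m\ge2$, $b=2^m$ and $k=(m+1)b$. Split the ranks into consecutive blocks $J_1,\dots,J_{m+1}$ of length $b$. Let $I_1$ consist of the last rank of $J_1$ and the first half of $J_2$. For $2\le r\le m$, let $I_r$ consist of $J_r$ and the first half of $J_{r+1}$. We require that:

- the representation is $x=(m,\,k-m-1,\,1)$;
- each block has exactly one rank not assigned to group 2, that is, $N_2(y,rb)=r(b-1)$;
- the $r$-th rank assigned to group 1 lies in $I_r$.

If $I_r=[i,i']$, the last requirement reads $N_1(y,i-1)\le r-1$ and $N_1(y,i')\ge r$. So all three are prefix constraints.

Let $J_s$ be the block that contains the rank of group 3. The $r$-th rank of group 1 lies in $J_r$ if $r<s$, and in $J_{r+1}$ otherwise. There are $b(b/2)^m=b^m$ assignments with $s=1$, and $b\cdot b^{m-1}=b^m$ with $s=m+1$. Hence $s\ge2$ with probability at least $1/2$ under $\nu_x$. In that event ranks $b-1$ and $b$ go to groups 2 and 1, and exchanging them is infeasible. Lemma 3.2(c) gives $V(\nu_x)\ge1/2$.

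Let $\mu$ be uniform on the set $A\subseteq\Omega_x$ where $s=1$. Under $\mu$, the $m+1$ ranks outside group 2 are independent and uniform in disjoint intervals of length at least $b/2$. An exchange leaves $A$ only if it moves one of them across an end of its interval. By Lemma 3.2(a),
$$V(\mu)\le\frac{4(m+1)}b=\frac{4(m+1)^2}k\le\frac{4\log_2^2k}k.\qquad∎$$

### 3.4 A Lower Bound for Any Number of Groups

For a target proportion $p_j\in(0,1)$, write $\sigma_j^2=p_j(1-p_j)$.

**Theorem 3.5.** *Let $J\subseteq[\ell]$, and let $1\le d_j\le\frac1{10}\sigma_j\sqrt k$ for $j\in J$. Suppose that every $y$ in the support of $\mu$ satisfies $|N_j(y,i)-p_ji|\le d_j$ for all $i\in[k]$ and $j\in J$. Then*
$$V(\mu)\ge\frac k{500}\sum_{j\in J}\frac{\sigma_j^4}{d_j^3}.$$

The proof describes an auditor who bets on the order of the next two ranks. The stake is a moving average of the group's surplus, and the auditor profits on every feasible ranking.

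*Proof.* Let $V_j=\sum_i\mathbb E\big|\sum_{j'\neq j}e_i(j',j)\big|$. Then $\sum_jV_j\le2V(\mu)$. It suffices to prove $V_j\ge k\sigma_j^4/(250d_j^3)$ for each $j\in J$.

Fix $j$ and drop it from $p,\sigma,d$. Put $\xi_i=\mathbb I[Y_i=j]-p$ and $S_i=\xi_1+\dots+\xi_i$, so that $|S_i|\le d$. We have $\mathbb E[\xi_{i+2}-\xi_{i+1}\mid\mathcal F_i]=\sum_{j'\ne j}e_i(j',j)$. So for any $\mathcal F_i$-measurable stakes with $|A_i|\le d$, the profit
$$Q=\sum_{i=0}^{k-2}A_i(\xi_{i+2}-\xi_{i+1})\qquad\text{satisfies}\qquad\mathbb EQ\le dV_j.\tag{3}$$

**The stakes.** Let $m=\lfloor k/2\rfloor$, $\theta=\sigma^2/(16d^2)$ and $A_{-1}=0$. Define
$$A_i=(1-\theta)A_{i-1}+\theta S_i\quad(0\le i<m),\qquad A_i=\frac{k-1-i}{k-m}A_{m-1}\quad(m\le i<k).$$
Then $|A_i|\le d$ and $A_{k-1}=0$. For $0\le i\le m$ let $R_i=S_i-A_{i-1}$, so that $R_0=0$ and $|R_i|\le2d$. Summation by parts gives
$$Q=-\sum_{i=0}^{k-1}(A_i-A_{i-1})\xi_{i+1}=-\theta\sum_{i=0}^{m-1}R_i\xi_{i+1}+\frac{A_{m-1}(S_k-S_m)}{k-m}.\tag{4}$$

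**The profit.** For $i<m$ we have $R_{i+1}=(1-\theta)R_i+\xi_{i+1}$. Squaring and summing,
$$-2(1-\theta)\sum_{i=0}^{m-1}R_i\xi_{i+1}=\sum_{i=1}^m\xi_i^2-R_m^2-(2\theta-\theta^2)\sum_{i=0}^{m-1}R_i^2.$$
Since $\xi_i^2=\sigma^2+(1-2p)\xi_i$, the right side is at least
$$(m\sigma^2-d)-4d^2-8\theta d^2m\ \ge\ \frac{m\sigma^2}2-5d^2\ \ge\ \frac{k\sigma^2}6.$$
Here we used $d^2\le k\sigma^2/100$, which also gives $k\ge400$ and so $m\ge0.49k$.

The first term in (4) is therefore at least $\theta k\sigma^2/12=k\sigma^4/(192d^2)$. The second has absolute value at most $4d^2/k\le k\sigma^4/(2500d^2)$. So $Q\ge k\sigma^4/(250d^2)$ on the whole support, and (3) completes the proof. ∎

## 4 Sampling a Balanced Ranking with Optimal Violation

Fix a representation $x$. We discard groups with $x_j=0$ and assume that at least two remain. Let $p_j=x_j/k$. Call an assignment *$d$-balanced* if, for every $j$ and $t$, the number of ranks of group $j$ among any $t$ consecutive ranks is within $d$ of $p_jt$.

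**Theorem 4.1.** *There are an absolute constant $C$ and a polynomial-time algorithm that, given $x$ and $d\ge5$, samples an assignment $Y$ with representation $x$ such that:*

1. *$Y$ is always $d$-balanced;*
2. *$\Pr[Y_i=j]=p_j$ for every rank $i$ and group $j$;*
3. *$\varepsilon_i\le Cd^{-3}\sum_j\sigma_j^4$ for every $i$.*

Running time counts arithmetic operations on reals. Together with Theorem 3.5, this determines the trade-off.

**Corollary 4.2.** *Let $5\le d\le\frac1{10}\sqrt k\,\min_j\sigma_j$. The minimum of $V$ over distributions on $d$-balanced assignments with representation $x$ is $\Theta(kd^{-3}\sum_j\sigma_j^4)$, with absolute constants. The same holds if balance is required only of prefixes. For $\ell$ equal groups the minimum is $\Theta(k/(\ell d^3))$.*

The sampler can replace the uniform shuffle in GDL's procedure, after $x$ is drawn subject to their bounds $L_j\le x_j\le U_j$. The first two axioms and the guarantee $L_j/k\le\Pr[Y_i=j]\le U_j/k$ still hold. In addition, any $t$ consecutive ranks now always contain between $tL_j/k-d$ and $tU_j/k+d$ items of group $j$.

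### 4.1 Overview of Algorithm 1

Given $n$ points on the circle $\mathbb R/\mathbb Z$, list their lifts to $\mathbb R$ in increasing order as $(T_r)_{r\in\mathbb Z}$. The sequence $u_r=nT_r-r$ has period $n$. Define the *spread* of the points to be $\max_ru_r-\min_ru_r$. It is a form of Kuiper's statistic, and it is invariant under rotation and reflection. Let $\Pi(n,h)$ be the law of $n$ independent uniform points conditioned on having spread at most $h$.

We merge two groups by superimposing two such point sets. We merge many groups along a Huffman tree [Huffman, 1952]. A node whose groups each hold a small share of its ranks can be given more slack, because each group inherits only that share of the error.

> **Algorithm 1: Sampling a $d$-balanced group assignment**
>
> 1. Start with a leaf of weight $x_j$ for each group $j$. Repeatedly join the two lightest roots under a new node, adding their weights. Let $n_v$ be the weight of node $v$, and $M_v$ the largest weight of a leaf below it.
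> 2. Independently for each internal node $v$, whose children have weights $a\le b$:
>    - Set $D_v=\frac d{300}(n_v/M_v)^{3/4}$, and draw $h$ uniformly from $[D_v/2,D_v]$.
>    - Independently draw $P\sim\Pi(a,h)$ and $Q\sim\Pi(b,hb/a)$. Label their points by the respective children.
>    - Read the labels once around the circle, starting at a uniformly random point of $P\cup Q$. Call this word $W_v$.
> 3. For a leaf $j$, let $Z_j$ be the letter $j$ repeated $x_j$ times. For an internal node $v$, form $Z_v$ from $W_v$ by replacing the occurrences of each child $c$, in order, by the letters of $Z_c$.
> 4. Return $Y=Z_{\mathrm{root}}$.

### 4.2 Proof of Theorem 4.1

Let $\Phi_n(h)$ be the probability that $n$ independent uniform points have spread at most $h$. The first lemma is a standard small-deviation estimate, of the kind that goes back to Chung [1948].

**Lemma 4.3.** *There is an absolute constant $C_0$ such that $\Phi_n(h)\ge e^{-C_0n/h^2}$ for all $n\ge1$ and $h\ge1/120$.*

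*Proof.* The spread is less than $n$, so assume $h<n$. Let $E_1,E_2,\dots$ be independent exponentials of mean one, and let $S_r=\sum_{s\le r}(E_s-1)$. The gaps between the points, starting from a random one, are distributed as $(E_r/(n+S_n))_{r\in[n]}$. In this representation,
$$u_r-u_0=\frac{nS_r-rS_n}{n+S_n}\qquad(0\le r\le n).$$
Put $\rho=h/8$. If $\max_{r\le n}|S_r|\le\rho$, then $n+S_n\ge n/2$ and $|u_r-u_0|\le4\rho$, so the spread is at most $h$.

If $n\le\rho^2/2$, Kolmogorov's inequality gives this event probability at least $1-n/\rho^2\ge e^{-2n/\rho^2}$.

Otherwise let $m=\lceil\rho^2\rceil$. Each of the two events
$$\{\max_{r\le m}|S_r|\le\rho/2,\ \pm S_m\ge0\}$$
has probability at least an absolute constant $c>0$. For large $\rho$ this follows from Donsker's theorem. For $\rho\ge1/960$ in a bounded range, $m$ takes finitely many values, and each event contains an event of positive probability that depends only on $m$.

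Cut the walk into blocks of $m$ steps. In each block, require of the increments the event whose sign points towards zero. The walk then ends every block in $[-\rho/2,\rho/2]$ and never leaves $[-\rho,\rho]$. This has probability at least $c^{\lceil n/m\rceil}\ge c^{3n/\rho^2}$. ∎

Let $P$ have spread at most $h$. Call $z\in P$ *$t$-critical* if the arc $(z,z+t]$ contains no point of $P$ and moving $z$ to $z+t$ raises the spread above $h$.

**Lemma 4.4.** *Let $P\sim\Pi(n,h)$.*

(a) *The number of points in any arc of length $t$ is within $h+1$ of $nt$.*

(b) *A fixed arc of length $t$ is empty with probability at most $e^{-nt}$. The gap $g$ after a uniformly chosen point satisfies $\mathbb Ee^{-\lambda g}\le n/(n+\lambda)$ for all $\lambda>0$.*

(c) *$\Phi_n$ is absolutely continuous on $(0,\infty)$. For almost every $h$ and all $t$, the expected number of $t$-critical points is at most $nt\,\Phi_n'(h)/\Phi_n(h)$.*

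*Proof.* (a) Suppose the arc contains exactly $T_{r+1},\dots,T_{r+N}$. Then $t\le T_{r+N+1}-T_r\le(N+1+h)/n$. If $N\ge1$, also $t\ge T_{r+N}-T_{r+1}\ge(N-1-h)/n$.

(b) The vector of gaps, starting from a uniformly chosen point, is uniform on the polytope
$$\Big\{g\in\mathbb R_{\ge0}^n:\ \sum_rg_r=1,\ \ |n(g_{r+1}+\dots+g_s)-(s-r)|\le h\ \text{ for }0\le r<s\le n\Big\}.\tag{5}$$
Marginals of log-concave functions are log-concave [Prékopa, 1973]. So for $n\ge2$ a single gap $g$ has a log-concave density. Integrating its tail twice shows that $G(t)=\mathbb E(g-t)_+$ is log-concave. This is also true for $n=1$, where $G(t)=(1-t)_+$.

As $G(0)=1/n$ and $G'(0)=-1$, we get $G(t)\le e^{-nt}/n$. By rotation invariance, a fixed arc of length $t$ is empty with probability $nG(t)$. Taylor's formula gives
$$\mathbb Ee^{-\lambda g}=1-\frac\lambda n+\lambda^2\int_0^\infty e^{-\lambda t}G(t)\,dt\le\frac n{n+\lambda}.$$

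(c) For $n=1$ the spread is always zero, so let $n\ge2$. Take $n$ unconditioned points, fix all but the last, and let $f(z)$ be the spread when the last is at $z$. Between consecutive fixed points, $f$ is piecewise linear with slopes in $\{-n,0,n\}$. The slope is $n$ exactly where the last point has the largest $u$-value.

Let $\kappa(h)$ be the expected number of positions $z$ at which $f(z)=h$ and the right derivative is $n$. By a change of variables, and then symmetry among the points,
$$\frac1n\int_{h_1}^{h_2}\kappa(h)\,dh=\Pr\big[\text{spread}\in(h_1,h_2],\ \text{last point has the largest }u\text{-value}\big]=\frac{\Phi_n(h_2)-\Phi_n(h_1)}n.$$
So $\Phi_n$ is absolutely continuous, and $\Phi_n'=\kappa$ almost everywhere.

If the spread is at most $h$ and the last point $z$ is $t$-critical, then $[z,z+t)$ contains a position counted by $\kappa(h)$. This has probability at most $t\kappa(h)$. Sum over the $n$ points and divide by $\Phi_n(h)$. ∎

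Call a random word *stationary* if its law is invariant under cyclic shifts. Let $\operatorname{sw}(W)=d_{TV}(W,W^{(0)})$, with the value zero for a constant word.

**Lemma 4.5.** *Let $v$ have children of weights $a\le b$. Write $n=a+b$, $D=D_v$ and $W=W_v$. Then $W$ is stationary, and:*

(a) *for each child $c$, the number of occurrences of $c$ in any $t$ consecutive letters is within $2D+1$ of $tn_c/n$;*

(b) *for each child $c$, $W$ begins with $cc$ with probability at most $(n_c/n)^2$;*

(c) *$\operatorname{sw}(W)\le64C_0\,a^2/(n^2D^3)$.*

*Proof.* Stationarity comes from the uniform starting point. Condition on $h$.

(a) The $t$ letters are the points of some arc, of length $z$ say. By Lemma 4.4(a), it has $az+\eta$ points of $P$ and $bz+\eta'$ points of $Q$, where $|\eta|\le h+1$ and $|\eta'|\le hb/a+1$. The deviation for either child is $|b\eta-a\eta'|/n\le2h+1$.

(b) The starting point is in $P$ with probability $a/n$. By Lemma 4.4(b), the gap $g$ of $P$ that follows it is free of $Q$ with probability at most $\mathbb Ee^{-bg}\le a/n$. The other child is symmetric.

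(c) Exchange the labels of the starting point and its successor. This involution turns $W$ into $W^{(0)}$, and it preserves the law of unconditioned points with a uniform start. So $\operatorname{sw}(W)$ is at most the probability that it breaks one of the two spread bounds.

Suppose it breaks the bound for $P$. Then a point $z\in P$ has moved forwards or backwards to the nearest point of $Q$ in that direction, without passing a point of $P$. Consider a forward move, by a distance $t$. Then $z$ is $t$-critical.

The set $Q$ is rotation invariant and independent of $P$. Hence, given $P$, the distance from any $z\in P$ to the next point of $Q$ has one fixed law. Its mean is at most $1/b$ by Lemma 4.4(b). By Lemma 4.4(c), the expected number of points of $P$ whose forward move breaks the bound is at most $(a/b)\Phi_a'(h)/\Phi_a(h)$.

Backward moves obey the same estimate by reflection, and $Q$ is treated likewise. Each pair of neighbouring points is chosen with probability $1/n$. For almost every $h$, the conditional value of $\operatorname{sw}(W)$ is therefore at most
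$$\frac2n\left(\frac ab\cdot\frac{\Phi_a'(h)}{\Phi_a(h)}+\frac ba\cdot\frac{\Phi_b'(hb/a)}{\Phi_b(hb/a)}\right).$$

Total variation distance is convex, so we may average this over $h$. For any $m\ge1$ and $H\ge1/60$, Lemma 4.3 gives
$$\frac2H\int_{H/2}^H\frac{\Phi_m'(s)}{\Phi_m(s)}\,ds\le-\frac2H\log\Phi_m(H/2)\le\frac{8C_0m}{H^3}.$$
Since $D\ge d/300\ge1/60$, we can use this with $(m,H)=(a,D)$ and with $(m,H)=(b,Db/a)$. Each term in the parentheses then averages to at most $8C_0a^2/(bD^3)$. Finally, $b\ge n/2$. ∎

**Lemma 4.6.** *Let $c_0,c_1,\dots,c_R$ be the path from leaf $j$ to the root, and put $\rho_r=x_j/n_{c_r}$. Then $\rho_r\le2^{-\lfloor r/2\rfloor}$, and $n_{c_{r+1}}/M_{c_{r+1}}\le3/\rho_r$ for $r<R$.*

*Proof.* When an internal node is created, its children are the two lightest roots. Its eventual sibling contains another root from that time, and so weighs at least as much as either child. It follows that a grandparent weighs at least twice its grandchild, which gives the first claim. It also follows that an internal node weighs at most twice its sibling.

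Put $c=c_r$ and $v=c_{r+1}$, and note that $M_v\ge x_j$. If the sibling of $c$ is internal, then $n_v\le3n_c$. If it is a leaf, then $n_v\le n_c+M_v$. Either way $n_v/M_v\le3n_c/x_j$. ∎

In particular, $\sum_r\rho_r\le4$ and $\sum_r\rho_r^{1/4}\le2/(1-2^{-1/4})<13$.

*Proof of Theorem 4.1.*

**Balance.** Fix a group $j$ and a window of $t$ ranks. Let $t_r$ count the ranks in the window assigned to groups below $c_r$. They correspond to consecutive letters of $Z_{c_r}$. By Lemmas 4.5(a) and 4.6,
$$|\rho_rt_r-\rho_{r+1}t_{r+1}|\le\rho_r(2D_{c_{r+1}}+1)\le\frac{2\cdot3^{3/4}d}{300}\,\rho_r^{1/4}+\rho_r.$$
Summing over $r$ gives $|t_0-p_jt|\le d/5+4\le d$.

**Marginals.** Shifting $Z_v$ cyclically by one place amounts to shifting $W_v$ and shifting $Z_c$, where $c$ is the first letter of $W_v$. The word $W_v$ and the two child words are independent. By induction, every $Z_v$ is stationary. This gives $\Pr[Y_i=j]=x_j/k$. With Lemma 3.2(a), it also gives $\varepsilon_i\le\operatorname{sw}(Y)$ for every $i$.

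**Violation.** The word $Z_v$ determines $W_v$ and both child words. If the first two letters of $W_v$ differ, exchanging the first two letters of $Z_v$ exchanges them in $W_v$ alone. If both are $c$, it exchanges the first two letters of $Z_c$ alone. By independence,
$$\operatorname{sw}(Z_v)=\operatorname{sw}(W_v)+\sum_c\Pr[W_v\text{ begins with }cc]\operatorname{sw}(Z_c).$$
Multiply by $n_v^2$, apply Lemma 4.5(b) and (c), and sum over the tree. With $a_v$ the weight of the lighter child of $v$, we get
$$k^2\operatorname{sw}(Y)\le64C_0\Big(\frac{300}d\Big)^3\sum_va_v^2\Big(\frac{M_v}{n_v}\Big)^{9/4}.$$

Charge each term of the sum to a heaviest leaf $j$ below $v$.

- If $x_j\le k/2$, use $a_v\le n_v$. The term is at most $x_j^2(x_j/n_v)^{1/4}$, so $j$ is charged at most $13x_j^2$ in total.
- If $x_j>k/2$, then $j$ is joined last. It is charged only by the root, and by at most $(k-x_j)^2$.

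The sum is thus at most $13\sum_j\min(x_j,k-x_j)^2\le52k^2\sum_j\sigma_j^4$. This proves the third property.

**Running time.** If $d>k$, a uniform shuffle has all three properties, so assume $d\le k$. A sample from $\Pi(n,h)$ consists of a uniform rotation and a uniform point of (5). Within its affine hull, this polytope has diameter at most $\sqrt2$ and contains the ball of radius $1/(120n^2)$ about the vector of equal gaps.

A convex body with a membership oracle and a given inner ball can be sampled within total variation distance $\delta$ in time polynomial in the dimension, $1/\delta$, and the ratio of its diameter to the inner radius [Cousins and Vempala, 2018]. We make $2(\ell-1)$ such calls, with total error $k^{-5}$, and use equal gaps if a call fails.

The first two properties hold for any independent samples from these polytopes. The bound on $\varepsilon_i$ grows by at most $2k^{-5}$. This is absorbed in $C$, because $\sigma_j^2\ge1/(2k)$. ∎

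## 5 Comparison with Prefix Random Walk

For two equal groups, Theorem 3.3 also gives the optimal constant. We compare it with GDL's heuristic, Prefix Random Walk. When every prefix is constrained and its steps are sampled exactly, the heuristic gives each rank to a uniformly random group among those allowed.

**Theorem 5.1.** *Fix an integer $\tau\ge2$, let $\ell=2$, and require $|N_1(y,i)-N_2(y,i)|\le\tau$ for all $i$. For every law of $X$ on the feasible representations, the least possible violation is*
$$\frac k{2\tau+2}\tan^2\!\Big(\frac\pi{2\tau+2}\Big)+O_\tau(1).$$
*Prefix Random Walk has violation at least $k/(2\tau)-O_\tau(1)$.*

*Proof.* The difference $S_i=N_1(Y,i)-N_2(Y,i)$ is a walk on the path $\{-\tau,\dots,\tau\}$. Let $A$ be the adjacency matrix of the path, and let $n=2\tau+2$. The top eigenvalue is $\lambda=2\cos(\pi/n)$, with unit eigenvector $\phi(s)=\sqrt{2/n}\cos(\pi s/n)$. The path is bipartite, so for some $\gamma=\gamma(\tau)\in(0,1)$,
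$$A^t(s,s')=2\lambda^t\big(\phi(s)\phi(s')+O_\tau(\gamma^t)\big)$$
when $t\equiv s-s'\pmod2$, and $A^t(s,s')=0$ otherwise.

The exchange at $i$ is infeasible exactly when $S_i=S_{i+2}=\pm\tau$. By Lemma 3.2(c), with $s=x_1-x_2$,
$$\varepsilon_i(\nu_x)=\sum_{u=\pm\tau}\frac{A^i(0,u)\,A^{k-2-i}(u,s)}{A^k(0,s)}.$$
This is zero unless $i\equiv\tau\pmod2$. In that case it equals $4\phi(\tau)^2/\lambda^2=\frac2n\tan^2(\pi/n)$, up to an error $O_\tau(\gamma^i+\gamma^{k-i})$. Summing over $i$, and using Theorem 3.3 and (1), proves the first claim.

Under the heuristic, $S$ is the reflecting simple random walk. Dropping $X$ from the conditioning can only decrease $\varepsilon_i$. The probabilities of the two orders then differ by $1/2$ when $|S_i|=\tau$, and by $1/4$ when $|S_i|=\tau-1$. The expected numbers of such ranks are $k/(2\tau)+O_\tau(1)$ and $k/\tau+O_\tau(1)$ respectively. Adding the two contributions proves the second claim. ∎

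As $k\to\infty$, these formulas give the following violations per rank.

| $\tau$ | Optimum | Prefix Random Walk, at least |
|---|---|---|
| 2 | 0.056 | 0.25 |
| 5 | 0.0060 | 0.10 |
| 10 | 0.00094 | 0.05 |
| large | $\sim\pi^2/(8\tau^3)$ | $1/(2\tau)$ |

## 6 Conclusion

Ex-post fairness in every prefix has an unavoidable cost in Ranking Fairness. We found this cost exactly for two groups under arbitrary constraints, and up to an absolute constant for any number of groups under proportional constraints.

For three or more groups under arbitrary constraints, we have not identified the optimal distribution. Theorem 3.4 shows that even a perfect uniform sampler would not find it, and it is open whether a constant-factor approximation can be sampled in polynomial time. The constant in Theorem 4.1 is large, and we have not tried to optimize it.

## Ethical Statement

The quantity $V$ is one way to relax Ranking Fairness. It weights all ranks equally and averages over histories, so a small value allows large asymmetry after a rare prefix. The results take the groups, their internal orders and the constraints as given, and do not correct bias in any of them.
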